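# Debiased FedP3: Federated Network Pruning down to Exponential Accuracy, with a Sharp Analyticity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedP3 (Yi et al., 2024), each client receives a pruned model and uploads a few of its layers. The main theorem of that paper reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ with $O(d/\epsilon^2)$ communication, but its proof switches pruning off. Other general analyses of pruned training reach only a neighbourhood of stationarity, or change the objective.

We prove convergence with pruning switched on. Suppose that clients hold at most a fraction $p$ of the $d$ weights, that the problem is confined to a ball of radius $R$, and that the gradients are holomorphic and Lipschitz on a complex strip of half-width $r$. If
$$r>R\sqrt{\frac{1-p}{2p}},$$
then $O(d/\epsilon^{3/2})$ communication suffices for nonconvex losses. For every $r>0$, a dimension-free polynomial number of rounds suffices. Both bounds hold down to $\epsilon=e^{-\Theta(d)}$, and no method goes further. The threshold is exact, constant included: strongly convex problems take $O(1/\epsilon)$ rounds above it and polynomially more below it, under any protocol.

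## 1 Introduction

Federated learning (McMahan et al., 2017) trains one model on data held by $n$ clients:
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w).$$
Under model heterogeneity, some clients cannot hold the whole of $w$. FedP3 (Yi et al., 2024) handles this with two sketches. A global pruning sketch $\mathbf P_i$ selects what client $i$ receives, and an aggregation sketch $\mathbf S_i$ selects the $d/n$ coordinates it uploads:
$$w^{k+1}=\frac1n\sum_i\mathbf S_i^k\mathbf P_i^k\big(w^k-\gamma\nabla f_i(\mathbf P_i^kw^k)\big).$$

Theorem 1 of Yi et al. gives $O(\epsilon^{-2})$ rounds for this iteration. Its proof takes $\mathbf P_i^k=\mathbf I$, and the conclusion fails otherwise. For example, let $f_i(w)=\frac12\|w-a\|^2$ and $w^0=0$, and keep each weight with probability $p$. Every coordinate of every iterate is then zero with probability at least $1-p$, so $\mathbb E\|\nabla f(w^k)\|^2\ge(1-p)\|a\|^2$. Residuals of this kind appear throughout the theory of submodel training (Appendix A).

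This paper studies when the theorem can be recovered under actual pruning. The contributions are:

- **Convergence under pruning.** A new local update gives $O(\epsilon^{-3/2})$ rounds for the original dense objective when the strip is wider than a critical value. Without pruning, the hypotheses reduce to those of Yi et al.
- **Every pruning ratio.** Any positive strip width gives a dimension-free polynomial rate, however small the fixed fraction $p$ is.
- **An exact threshold.** A lower bound for all protocols identifies the critical width. It also shows that smoothness alone permits no polynomial rate.
- **The limiting accuracy.** The best error attainable on these classes is $e^{-\Theta(d)}$.

## 2 Approach

Client $i$ has a capacity $p_i\in(0,1]$, and is called *pruned* if $p_i<1$. In each round the server selects for it a *mask* of at most $p_id$ coordinates and sends the weights on that mask. The client may use only the restriction of $f_i$ to vectors supported on the mask.

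In our method, clients keep no state and upload at most $d/n$ numbers per round, so $K$ rounds cost at most $dK$. As in Yi et al., $n$ divides $d$ and cost means upload volume. We write $\mathbb B_R$ for the closed real ball of radius $R$ about the origin.

**Algorithmic overview.** Algorithm 1 combines local estimates $Y_i$ through an aggregation map $\mathcal A$. Both are defined below. The outer loop is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018).

> **Algorithm 1 (Debiased FedP3).** Parameters: $h,T,M,B_0,B_1$.
>
> For $t=0,\dots,T-1$:
> 1. If $M$ divides $t$, let $g^t$ be the mean of $B_0$ independent copies of $\mathcal A\big((Y_i(w^t))_i\big)$.
> 2. Otherwise, let $g^t$ be $g^{t-1}$ plus the mean of $B_1$ independent copies of $\mathcal A\big((Y_i(w^t)-Y_i(w^{t-1}))_i\big)$.
> 3. Let $w^{t+1}$ minimize $\langle g^t,y\rangle$ over $y\in\mathbb B_R$ with $\|y-w^t\|\le h$. Put $\chi_t=\langle g^t,w^t-w^{t+1}\rangle/h$.
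>
> Output $\hat w=w^{\hat t}$, where $\hat t$ is uniform among the $\lceil T/2\rceil$ indices with smallest $\chi_t$.

Each copy uses fresh masks and a fresh aggregation sketch. A copy takes one round in Line 1. In Line 2 it takes two rounds that share their masks and sketch. If a sampled mask exceeds a client's capacity, the server does not send it, but stops and outputs $w^0$.

**Local update.** An unpruned client uses $Y_i(w)=\nabla f_i(w)$.

For a pruned client, the mask always contains a protected set $J$, which is announced to the client. It consists of the $N$ largest coordinates in absolute value of each of the one or two iterates involved. We will have $N=O(\log(1/\epsilon))$. Every other coordinate is kept independently with probability $\rho$, slightly below $p_i$. Define the rescaled mask $x$ by $x_j=1$ on $J$, $x_j=1/\rho$ on the other kept coordinates, and $x_j=0$ elsewhere.

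The multilinear extension of a function $\phi$ on $\{0,1\}^d$ is
$$\phi^{\rm ml}(x)=\sum_{a\in\{0,1\}^d}\phi(a)\prod_{j:\,a_j=1}x_j\prod_{j:\,a_j=0}(1-x_j).$$
For $\phi=(\phi_1,\dots,\phi_d)$, let
$$(\mathcal D\phi)_j=x_j\,\phi_j^{\rm ml}(x^{j\leftarrow1}),$$
where $x^{j\leftarrow1}$ is $x$ with entry $j$ replaced by $1$. The client uses
$$Y_i(w)=\mathcal D\phi_w,\qquad \phi_w(a)=\hat g_i(a\odot w).\tag{1}$$
Here $\odot$ is the entrywise product. The polynomial $\hat g_i$ is a fixed real linear combination of the homogeneous Taylor terms of $\nabla f_i$ at the origin, given in Lemma 2.

The client can compute (1) from its submodel. Coordinate $j$ of $Y_i(w)$ vanishes off the mask. On the mask it involves only $\partial_jf_i$ along rays supported on the mask.

**Layer-wise aggregation.** We keep the permutation sketch of Yi et al., due to Szlendak et al. (2022). Independently of the masks, it partitions the coordinates into $n$ equal parts, so that the owner $i(j)$ of each coordinate $j$ is uniform on $[n]$. Put $\mathcal A(y)=\frac1n\sum_i\mathbf S_iy_i$. Then $\mathcal A(y)_j=(y_{i(j)})_j$, and so
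$$\mathbb E\mathcal A(y)=\frac1n\sum_iy_i,\qquad \mathbb E\|\mathcal A(y)\|^2=\frac1n\sum_i\|y_i\|^2.\tag{2}$$

## 3 Theoretical Analysis

Norms are Euclidean. Let $\Omega_r=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<r\}$.

**Assumption 1 (Smoothness).** Each $f_i$ is $L_i$-smooth and satisfies $f_i\ge f^{\inf}$. Also $f(w^0)-f^{\inf}\le\Delta$ for some $\Delta>0$.

These are the hypotheses used by Yi et al. The common lower bound enters through their Lemma 1. The next assumption is needed only if some client is pruned. If none is, take $R=\infty$.

**Assumption 2 (Confinement and analyticity).** We have $\|w^0\|\le R$, and $\langle\nabla f(w),w\rangle\ge0$ whenever $\|w\|=R$. For each pruned client, $\nabla f_i$ extends to a holomorphic $L_i$-Lipschitz map on $\Omega_{r_i}$, for some $r_i>0$.

For example, linear models with bounded features, weight decay, and either the logistic loss or the nonconvex sigmoid loss satisfy both assumptions.

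**Definition 1 (Critical width).** $r_c(p)=R\sqrt{(1-p)/(2p)}$.

Write $\bar L=\frac1n\sum_iL_i$, $L_{\max}=\max_iL_i$, $\kappa=L_{\max}/\bar L$ and $p=\min_ip_i$. Set
$$\tilde\Delta=\Delta+\frac{1-p}{p}\bar LR^2,\qquad T=\left\lceil\frac{256\,\bar L\tilde\Delta}{\epsilon}\right\rceil,$$
with $\tilde\Delta=\Delta$ when $p=1$.

**Theorem 1 (Model aggregation under global pruning).** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on the set of pairs $(p_i,r_i/R)$ of the pruned clients, such that the following holds for $d\ge C\log(2T)$. With suitable parameters, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$ in $K$ rounds, where:*

*(a) if $r_i>r_c(p_i)$ for every pruned client, then $K\le C_0\,\kappa\,p^{-2}\,T^{3/2}$ for an absolute constant $C_0$;*

*(b) for arbitrary $r_i>0$, $K\le\kappa(2T)^C$.*

*If no client is pruned, (a) holds under Assumption 1 alone, with no lower bound on $d$.*

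In this notation, the theorem of Yi et al. gives $O(\kappa T^2)$ rounds and is proved for $p=1$. Part (a) lowers the total communication from $O(d/\epsilon^2)$ to $O(d/\epsilon^{3/2})$ and allows $p<1$. For $p=1$ the better exponent is a routine consequence of variance reduction. The new content is that this rate survives pruning, with no residual term.

To state sharpness, take common values $p_i=p<1$ and $r_i=r$. Let $\mathcal F$ be the class of instances satisfying both assumptions with $L_i=R=\Delta=1$ and $w^0=0$, and with $f$ being $\frac14$-strongly convex.

A *protocol* may be randomized and may choose its masks adaptively, each of size at most $pd$. It learns the entire restriction of the client's loss to each chosen mask. Its computation, memory and message lengths are unlimited. It *attains* $\epsilon$ if its output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$ on all of $\mathcal F$.

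**Theorem 2 (Sharpness).** *There are $c,C>0$, depending only on $p$ and $r$, such that the following hold for $\epsilon\le c$.*

*(a) If $r>r_c(p)$ and $d\ge C\log(1/\epsilon)$, then $\epsilon$ is attainable in $C/\epsilon$ rounds, with at most $d/n$ numbers uploaded per client per round.*

*(b) If $d\ge C\log^2(1/\epsilon)$, every $K$-round protocol that attains $\epsilon$ has*
$$nK\ge c\left(\frac1{\epsilon\log^5(1/\epsilon)}\right)^{\theta},\qquad \theta=\frac{\log(1/p)}{\log(1+2r^2)}.$$
*Here $\theta>1$ exactly when $r<r_c(p)$.*

*(c) For $d\ge2$, no protocol attains $e^{-Cd}$, in any number of rounds.*

The lower bounds also apply to the larger, nonconvex class of Theorem 1. Since $\theta\to\infty$ as $r\to0$, Assumption 1 alone admits no dimension-free polynomial rate under pruning. By part (c), the condition $d\ge C\log(2T)$ has the right order.

At $p=0.9$, the default ratio in the experiments of Yi et al., a half-width $r\ge0.24R$ gives $O(\epsilon^{-3/2})$ rounds. For $r\le0.16R$ we have $\theta>2$, so even $O(\epsilon^{-2})$ rounds are impossible.

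## 4 Conclusion

Clients that see only submodels can jointly drive the gradient of the dense objective to exponential accuracy in $d$, provided their losses are analytic on a strip. Above an explicit critical width, they do so at a better rate than the unpruned FedP3 guarantee.

Two questions remain open. We have not shown that the nonconvex exponent $3/2$ is optimal on this class. Below the threshold, the exponents in Theorem 1(b) and Theorem 2(b) are not matched.

## A Extended Related Work

### A.1 Federated network pruning and subnetwork training

Khaled and Richtárik (2019) and Lin et al. (2020) prove convergence to a neighbourhood whose size depends on the norm of the weights. For heterogeneous clients, Zhou et al. (2023) obtain a $K^{-1/2}$ rate plus a term proportional to the relative squared pruning error times the average of $\mathbb E\|w^k\|^2$. Hu et al. (2026) also converge to a neighbourhood.

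Shulgin and Richtárik (2023) exhibit a persistent bias of independent subnetwork training on quadratics. Demidovich et al. (2025) obtain a $K^{-1/2}$ rate without a residual, but for the mask-averaged loss in place of $f$. The pruning result of Yi et al., their Theorem 3, concerns quadratics minimized at the origin.

The general bounds above do not assume analyticity. Theorem 2(b) shows that some assumption beyond smoothness is necessary for a conclusion like ours.

### A.2 Communication compression

MARINA (Gorbunov et al., 2021; Szlendak et al., 2022) needs $O(\sqrt n/\epsilon)$ rounds in the worst case. This is better than $O(\epsilon^{-3/2})$ when $n$ is small, but every client must evaluate the dense model.

### A.3 Sources of the techniques

Coordinatewise inversion of random erasures comes from population recovery (Dvir et al., 2012). Moitra and Saks (2013) and Polyanskiy et al. (2017) study that problem by complex analysis, and the latter find a phase transition in its sample complexity. Stefanski (1989) removes Gaussian measurement bias from analytic functions using imaginary noise.

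Inequality (3) below is a counterpart for masks of the isometry of Bargmann (1961). Lemma 2 uses classical re-expansion by a conformal map. The random polynomial estimate in Appendix C.2 is of Kahane–Salem–Zygmund type (Kahane, 1985).

## B Extended Theoretical Analysis

### B.1 Global pruning analysis

The operator $\mathcal D$ has signed coefficients whose total size is exponential in $d$. The next lemma bounds its second moment by an ordinary average over complex perturbations.

Let $\nu=(1-\rho)/\rho$ and $A\ge\sqrt{1+\nu}$. Let $u\in\mathbb C^d$ have independent entries, with $u_j=0$ on $J$. Off $J$, let $u_j$ be uniform on the circle of radius $A$ with probability $\beta=\nu/(A^2-1)$, and zero otherwise. For $j\notin J$,
$$\mathbb Eu_j=0,\qquad \mathbb E|u_j|^2=v:=\frac{\nu A^2}{A^2-1},\qquad \mathbb E(\operatorname{Im}u_j)^2=\frac v2.$$
The last factor $\frac12$ is the source of the constant in $r_c$.

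**Lemma 1 (Mask inversion).** *For every polynomial map $\phi:\mathbb C^d\to\mathbb C^d$,*
$$\mathbb E\,\mathcal D\phi=\phi(\mathbf 1),\qquad \mathbb E\|\mathcal D\phi\|^2\le\rho^{-1}\,\mathbb E\|\phi(\mathbf 1+u)\|^2.$$

*Proof.* The entries of $x$ are independent with mean $1$, so multilinearity gives the first claim.

Next we show that every scalar polynomial $\varphi$ satisfies
$$\mathbb E|\varphi^{\rm ml}(x)|^2\le\mathbb E|\varphi(\mathbf 1+u)|^2.\tag{3}$$
Consider a single unprotected variable, and write $\varphi(\zeta)=\sum_ka_k(\zeta-1)^k$. Since $x$ has variance $\nu$, the left side equals
$$|a_0|^2+\nu\Big|\sum_{k\ge1}(-1)^ka_k\Big|^2.$$
By Cauchy–Schwarz and $\sum_{k\ge1}A^{-2k}=1/(A^2-1)$, this is at most
$$|a_0|^2+\beta\sum_{k\ge1}A^{2k}|a_k|^2,$$
which is the right side. For a protected variable the two sides agree. Applying this to one coordinate at a time, conditionally on the others, proves (3).

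Finally, $\phi_j^{\rm ml}(x^{j\leftarrow1})$ is the average of $\phi_j^{\rm ml}(x)$ over $x_j$, and it is independent of $x_j$. Since $\mathbb Ex_j^2\le1/\rho$, Jensen's inequality gives
$$\mathbb E|(\mathcal D\phi)_j|^2\le\rho^{-1}\mathbb E|\phi_j^{\rm ml}(x)|^2.$$
Apply (3) and sum over $j$. ∎

The point $(\mathbf 1+u)\odot w$ can leave the strip. We therefore replace the gradient by a polynomial, in a way that commutes with restriction to masks.

**Lemma 2 (Polynomial surrogate).** *Let $0<r'<r$, $R'\ge R$ and $0<\eta\le\frac12$. Let $g:\Omega_r\to\mathbb C^d$ be holomorphic and $L$-Lipschitz, with homogeneous Taylor terms $g_{[k]}$ at $0$. There are reals $c_0=1,c_1,\dots,c_q$, independent of $g$ and $d$, such that $\hat g=\sum_{k\le q}c_kg_{[k]}$ satisfies, for all $\|z\|\le R'$,*
$$\|\hat g(z)-g(0)\|\le\eta^{-C_1}LR,$$
$$\|\hat g(z)-g(z)\|\le\eta LR\quad\text{if also }\|\operatorname{Im}z\|\le r'.$$
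*Here $q\le C_1\log(1/\eta)$, and $C_1$ depends only on $r/R$, $r'/R$ and $R'/R$.*

*Proof.* Let $\delta=(r-r')/R'$. Let $\psi$ map the unit disc conformally onto the open $\delta$-neighbourhood of $[0,1]$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients and $s=\psi^{-1}(1)$ lies in $(0,1)$.

Let $c_k$ be the value at $s$ of the degree-$q$ Taylor polynomial of $\psi^k$. Cauchy's estimate gives $|c_k|\le(1+\delta)^k/(1-s)$.

If $\|z\|\le R'$ and $\|\operatorname{Im}z\|\le r'$, then $\psi(t)z\in\Omega_r$ for $|t|<1$. The function $t\mapsto g(\psi(t)z)-g(0)$ is therefore holomorphic on the disc and bounded by $L(1+\delta)R'$. At $t=s$ it equals $g(z)-g(0)$, and its degree-$q$ Taylor polynomial equals $\hat g(z)-g(0)$. Hence
$$\|\hat g(z)-g(z)\|\le L(1+\delta)R'\,\frac{s^{q+1}}{1-s}.$$
This is at most $\eta LR$ for some $q=O(\log(1/\eta))$.

The strip contains the open complex ball of radius $r$. So $\|g_{[k]}(z)\|\le Lr(\|z\|/r)^k$ for all $z$ and $k\ge1$. Together with the bound on $c_k$, this gives $\|\hat g(z)-g(0)\|\le e^{O(q+1)}LR$ for $\|z\|\le R'$. ∎

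### B.2 Local update analysis

Put $\omega_i=(1-p_i)/p_i$. Constants in this subsection depend only on $(p_i,r_i/R)$.

**Lemma 3 (Local estimator).** *Let client $i$ be pruned and let $0<\eta\le\frac12$. One can choose $\rho<p_i$ independent of $\eta$, $N=O(\log(1/\eta))$, and $\hat g_i$ so that the following hold for all $w,w'\in\mathbb B_R$ whose $N$ largest coordinates lie in $J$:*
$$\mathbb EY_i(w)=\hat g_i(w),\qquad\|\hat g_i(w)-\nabla f_i(w)\|\le\eta L_iR,\tag{4}$$
$$\mathbb E\|Y_i(w)\|^2\le\frac6{p_i}\Big(\|\nabla f_i(w)\|^2+2\omega_iL_i^2R^2+\tau_i^2\Big),\tag{5}$$
$$\mathbb E\|Y_i(w)-Y_i(w')\|^2\le\frac4{p_i}\Big(\frac2{p_i}L_i^2\|w-w'\|^2+\tau_i^2\Big).\tag{6}$$
*Here $\tau_i=4\eta L_iR$ if $r_i>r_c(p_i)$, and $\tau_i=2\eta^{-C_1}L_iR$ otherwise.*

*Proof.* Drop the index $i$ and write $g=\nabla f_i$. As $\rho\uparrow p$ and $A\to\infty$, we have $v\to\omega$. Fix $\rho$ and $A$ with $v\le2\omega$. Then
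$$1/\rho\le1+v\le2/p.$$
If $r>r_c(p)$, that is, $r^2>\omega R^2/2$, we also arrange $vR^2/2<r^2$ and pick $r'$ with $vR^2/2<r'^2<r^2$. Otherwise take $r'=r/2$.

Apply Lemma 2 with $R'=(1+A)R$. Then (4) follows from Lemmas 1 and 2.

Let $z=(\mathbf 1+u)\odot w$ and $z'=(\mathbf 1+u)\odot w'$. Both have norm at most $R'$. We claim that
$$\big(\mathbb E\|\hat g(z)-g(w)\|^2\big)^{1/2}\le L\sqrt v\,R+\tau,$$
$$\big(\mathbb E\|\hat g(z)-\hat g(z')\|^2\big)^{1/2}\le L\sqrt{1+v}\,\|w-w'\|+\tau.\tag{7}$$
By Lemma 2, both norms inside the expectations are always at most $2\eta^{-C_1}LR$. This proves (7) when $r\le r_c(p)$.

Now let $r>r_c(p)$. The quantity $\|\operatorname{Im}z\|^2=\sum_{j\notin J}w_j^2(\operatorname{Im}u_j)^2$ has mean at most $vR^2/2$. Its terms are independent and lie in $[0,A^2w_j^2]$. Off $J$ we have $w_j^2\le R^2/N$, so $\sum_{j\notin J}w_j^4\le R^4/N$. Hoeffding's inequality gives
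$$\Pr\big(\|\operatorname{Im}z\|>r'\big)\le\exp\!\Big(-\frac{2N(r'^2-vR^2/2)^2}{A^4R^4}\Big),$$
and likewise for $z'$.

Choose $N=O(\log(1/\eta))$ so that the union of these two events has probability at most $\eta^{2C_1+2}$. This union then contributes at most $2\eta LR$ to each left side of (7). Outside it, Lemma 2 and the Lipschitz property give
$$\|\hat g(z)-g(w)\|\le L\|u\odot w\|+\eta LR,$$
$$\|\hat g(z)-\hat g(z')\|\le L\|(\mathbf 1+u)\odot(w-w')\|+2\eta LR.$$
Minkowski's inequality now proves (7).

Applying Lemma 1 to $\phi_w$ and to $\phi_w-\phi_{w'}$, and using (7), gives (5) and (6). ∎

For an unpruned client, (4)–(6) hold with $\hat g_i=\nabla f_i$, $\tau_i=0$, and the terms containing $R$ set to zero.

**Remark (Local computation).** The theorems count communication only, but the sum in (1) need not be enumerated. Let $s=\rho/(2-\rho)$ and let $\zeta=e^{\mathrm it}/s$, where $t$ has density
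$$\frac1\rho\left(\frac{1-s^2}{1-2s\cos t+s^2}-(1-\rho)\right)\ge0$$
relative to the uniform law on $[0,2\pi]$. Then $\mathbb E\zeta^k=1/\rho$ for all $k\ge1$. So $\mathbb E\varphi(\zeta)=\varphi^{\rm ml}(1/\rho)$ for every univariate polynomial $\varphi$.

Each coordinate $Y_i(w)_j$ is thus $x_j$ times an expectation of $(\hat g_i)_j$ at points supported on the mask, of norm at most $2R/\rho$. By the growth estimate in the proof of Lemma 2, $\operatorname{poly}(d,1/\eta)$ samples estimate $Y_i(w)$ without bias and with variance at most $(\eta L_iR)^2$.

## C Missing Proofs

### C.1 Proof of Theorem 1

Put $\alpha=\sqrt\epsilon/16$ and $h=\alpha/\bar L$, so that $T=\lceil\bar L\tilde\Delta/\alpha^2\rceil$.

If $R<\infty$, confinement makes a minimizer of $f$ over $\mathbb B_R$ stationary. If also $h>R$, every point of the ball has gradient norm at most $2\bar LR<2\alpha$, and no communication is needed. So assume $h\le R$.

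For the pruned clients, apply Lemma 3 with $\eta=h/(4R)$. Since $\eta^{-2}\le16Tp/(1-p)$, we have $N=O(\log(2T))$. Using $\frac1n\sum_iL_i^2\le\kappa\bar L^2$, we get
$$\frac1n\sum_i\tau_i^2\le\Gamma\kappa\alpha^2,$$
with $\Gamma=1$ in case (a) and $1\le\Gamma\le(2T)^{O(1)}$ in case (b). Choose
$$M=\lceil\sqrt T\rceil,\qquad B_0=\lceil192\,\Gamma\kappa T/p\rceil,\qquad B_1=\lceil48\,\Gamma\kappa M/p^2\rceil.$$
The number of rounds is at most
$$\lceil T/M\rceil B_0+2TB_1=O(\Gamma\kappa p^{-2}T^{3/2}),$$
as claimed. Steps 1–3 analyse the run that ignores the capacity check.

**Step 1: estimation error.** Let $e^t=g^t-\nabla f(w^t)$. Smoothness gives
$$f(w^{t+1})\le f(w^t)-h\chi_t+h\|e^t\|+h\alpha/2.\tag{8}$$
We prove by induction that $\mathbb E\|e^t\|^2\le\alpha^2$ for $t<T$.

Let $t_0\le t$ be the latest multiple of $M$. By (8) and the induction hypothesis,
$$\mathbb Ef(w^{t_0})-f^{\inf}\le\Delta+\tfrac32t_0h\alpha\le\tfrac52\tilde\Delta.$$
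Assumption 1 gives $\|\nabla f_i(w)\|^2\le2L_i(f_i(w)-f^{\inf})$. By (2) and (5), one copy in Line 1 at time $t_0$ has second moment at most
$$\frac6p\big(5L_{\max}\tilde\Delta+2L_{\max}\tilde\Delta+\Gamma\kappa\alpha^2\big)\le\frac{48\,\Gamma\kappa T\alpha^2}{p}.$$
By (2) and (6), one copy in Line 2 has second moment at most $12\Gamma\kappa\alpha^2/p^2$.

The mean in (4) does not depend on $J$, so the conditional means of the updates telescope. Hence $g^t-\frac1n\sum_i\hat g_i(w^t)$ is a sum of martingale differences, with second moment at most
$$\frac{48\Gamma\kappa T\alpha^2}{pB_0}+\frac{12M\Gamma\kappa\alpha^2}{p^2B_1}\le\frac{\alpha^2}2.$$
The bias in (4) adds a vector of norm at most $\alpha/4$. Since $1/\sqrt2+1/4<1$, the induction closes.

**Step 2: stationarity.** We show that
$$\|\nabla f(w^t)\|\le2\chi_t+2\|e^t\|+3\alpha.\tag{9}$$
If $\|w^t\|\le R-h$, then $\chi_t=\|g^t\|$ and (9) is immediate.

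Otherwise let $a=\nabla f(Rw^t/\|w^t\|)$. Then $\|a-\nabla f(w^t)\|\le\alpha$ and $\langle a,w^t\rangle\ge0$. We may assume $a\ne0$.

The point $w^t-ha/\|a\|$ has norm at most $\sqrt{R^2+h^2}\le R+h/2$. Its projection $y$ onto $\mathbb B_R$ is therefore within $h/2$ of it, and $y$ is feasible in Line 3. Thus
$$h\chi_t\ge\langle g^t,w^t-y\rangle\ge\tfrac h2\|a\|-h(\|e^t\|+\alpha),$$
which gives (9).

**Step 3: the output.** Summing (8) gives
$$\frac1T\sum_t\chi_t\le\frac32\alpha+\frac1T\sum_t\|e^t\|.$$
All $\chi_t$ are nonnegative, so $\chi_{\hat t}\le\frac2T\sum_t\chi_t$. By Step 1, $(\mathbb E\chi_{\hat t}^2)^{1/2}\le5\alpha$.

Given the run, each index is output with probability at most $2/T$, so $\mathbb E\|e^{\hat t}\|^2\le2\alpha^2$. By (9),
$$\mathbb E\|\nabla f(\hat w)\|^2\le(13+2\sqrt2)^2\alpha^2<251\alpha^2.$$

**Step 4: capacities.** The size of a mask is at most $2N$ plus a $\mathrm{Bin}(d,\rho)$ variable. For $d\ge C\log(2T)$ we have $2N\le(p_i-\rho)d/2$. By Hoeffding's inequality, a mask then exceeds capacity with probability at most $e^{-(p_i-\rho)^2d/2}$.

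Since $\kappa\le n\le d$, at most $nK\le d^2(2T)^{O(1)}$ masks are drawn. For $C$ large enough, the probability of stopping early is at most $1/T$. In that event the output is $w^0$, and $\|\nabla f(w^0)\|^2\le2\bar L\Delta\le2T\alpha^2$.

The expected squared gradient is therefore at most $253\alpha^2\le\epsilon$. ∎

### C.2 Proof of Theorem 2

**Part (a).** Apply Lemma 3 with $\eta=\sqrt\epsilon/8$. On $\mathbb B_1$ we have
$$\frac1n\sum_i\|\nabla f_i(w)\|^2\le2(f(w)-f^{\inf})\le6.$$
So $G^t=\mathcal A((Y_i(w^t))_i)$ has conditional bias at most $\eta$, and second moment at most a constant $\sigma^2$.

Let $\mu=\frac14$ and $\gamma_t=2/(\mu(t+2))$. Let $w^{t+1}$ be the projection of $w^t-\gamma_tG^t$ onto $\mathbb B_1$. By confinement, the minimizer $w^*$ lies in this ball. Strong convexity and Young's inequality show that $a_t=\mathbb E\|w^t-w^*\|^2$ satisfies
$$a_{t+1}\le(1-\gamma_t\mu)a_t+\gamma_t\eta^2/\mu+\gamma_t^2\sigma^2.$$
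By induction, $a_t\le16\eta^2+64\sigma^2/(t+1)$ for $t\ge1$. Hence $\mathbb E\|\nabla f(w^K)\|^2\le a_K\le\epsilon/2$ for some $K=O(1/\epsilon)$.

As in Step 4 above, the capacity check adds at most $2nKe^{-cd}\le\epsilon/2$.

**Parts (b) and (c).** We hide a random polynomial of degree $k$, most of whose monomials fit in no queried mask. A Gaussian factor keeps it small on the strip. Fix $2\le k\le d$ and put $b=\sqrt{1+2r^2}$.

**Step 1: a random polynomial.** For independent uniform signs $\xi_I$, let
$$Q_\xi(z)=\sqrt{k!/d}\sum_{I\subseteq[d],\,|I|=k}\xi_I\prod_{j\in I}z_j.$$
Call $\xi$ *good* if $|Q_\xi(z)|\le12\sqrt k\,\|z\|^k$ on $\mathbb C^d$. We claim that this fails with probability at most $4e^{-4dk}$.

For fixed $\|z\|\le1$ we have $\sum_I\prod_{j\in I}|z_j|^2\le1/k!$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\Pr\big(|Q_\xi(z)|>6\sqrt k\big)\le4e^{-9dk}.$$
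Let $m$ be the maximum of $|Q_\xi|$ on the complex unit ball. By homogeneity and Cauchy's estimate at radius $1/k$, the polynomial is $ekm$-Lipschitz there.

The ball has a $1/(2ek)$-net of size at most $(12k)^{2d}\le e^{5dk}$. Outside an event of probability $4e^{-4dk}$, we therefore have $m\le6\sqrt k+m/2$. This proves the claim.

**Step 2: the instances.** Define
$$H_\xi(z)=Q_\xi(z)\exp\!\Big(-\frac{k}{2b^2}(z^\top z-1)\Big),\qquad \bar w=\Big(1-\frac1k\Big)\frac{\mathbf 1}{\sqrt d},$$
where $z^\top z=\sum_jz_j^2$. Give every client the loss
$$f_\xi(w)=\tfrac14\|w-\bar w\|^2+\lambda H_\xi(w).$$

Let $\xi$ be good. We have $\operatorname{Re}(z^\top z)=\|z\|^2-2\|\operatorname{Im}z\|^2$ and $\max_{t\ge0}t^ke^{-kt^2/(2b^2)}=b^ke^{-k/2}$. Consequently
$$|H_\xi(z)|\le12\sqrt k\,b^k\exp\!\Big(\frac{k(\|\operatorname{Im}z\|^2-r^2)}{b^2}\Big).$$
On $\Omega_{r(1+1/k)}$ this is at most $12e^{3/2}\sqrt k\,b^k\le54\sqrt k\,b^k$. Cauchy's estimates then give, on $\Omega_r$,
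$$\|\nabla H_\xi\|\le54k^{3/2}b^k/r,\qquad\|\nabla^2H_\xi\|\le216k^{5/2}b^k/r^2.$$

Take
$$0<\lambda\le\lambda_k:=\frac{\min\{1,r^2\}}{864}\,k^{-5/2}b^{-k}.$$
Then $|\lambda H_\xi|\le\frac14$, $\|\lambda\nabla H_\xi\|\le\frac1{2k}$ and $\|\lambda\nabla^2H_\xi\|\le\frac14$ on $\Omega_r$.

It follows that $f_\xi$ is $\frac14$-strongly convex, that its gradient is $1$-Lipschitz on $\Omega_r$, and that $f_\xi(0)-\inf f_\xi\le1$. For $\|w\|=1$,
$$\langle\nabla f_\xi(w),w\rangle\ge\tfrac12(1-\|\bar w\|)-\tfrac1{2k}=0.$$
So every good $\xi$ gives an instance in $\mathcal F$.

We also need bounds near $\bar w$. If $\|z-\bar w\|\le1/k$, then $\|z\|\le1$ and $|z^\top z-1|\le6/k$, so $|H_\xi(z)|\le12e^3\sqrt k$. By Cauchy's estimates, there is an absolute constant $C_2$ with
$$\|\nabla H_\xi(z)\|\le C_2k^{3/2},\quad\|\nabla^2H_\xi(z)\|\le C_2k^{5/2}\qquad\text{for }\|z-\bar w\|\le\tfrac1{2k}.\tag{10}$$

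**Step 3: the unseen coefficients.** Fix the protocol's random seed, and run it on $f_\xi$ for uniform $\xi$. If it is undefined on some inputs outside $\mathcal F$, extend it arbitrarily within its budget.

A mask reveals exactly the signs $\xi_I$ with $I$ contained in it. Let $U$ be the family of $k$-sets contained in none of the queried masks. Given the transcript, the signs indexed by $U$ are independent and uniform.

Assume for now that on every run
$$|U|\ge\tfrac12\tbinom dk.\tag{11}$$
Let $\xi'$ be $\xi$ with the signs in $U$ reversed. The map $\xi\mapsto\xi'$ preserves the transcript and the output $\hat w$. It is therefore an involution, and it preserves the uniform measure.

Let $Q_U$ be the part of $Q_\xi$ indexed by $U$. Put $X=\nabla Q_U(\bar w)$ and $\vartheta=k!\binom dk/d^k\le1$. Given the transcript,
$$\mathbb E\|X\|^2=\frac{k!}{d}\,|U|\,k\Big(\frac{(1-1/k)^2}{d}\Big)^{k-1}\ge\frac{\vartheta}{e^2}.$$
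A sum of fixed vectors with independent signs satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|\ge\sqrt\vartheta/4$ with probability at least $1/12$.

Let $\mathcal E$ be the event that this holds and that both $\xi$ and $\xi'$ are good. Then $\Pr(\mathcal E)\ge\frac1{12}-8e^{-4dk}\ge\frac1{13}$.

**Step 4: one output cannot serve both instances.** Let $G=\nabla f_\xi-\nabla f_{\xi'}$. Euler's identity $kQ_U(\bar w)=\langle X,\bar w\rangle$ gives
$$G(\bar w)=2\lambda\,e^{k(1-\|\bar w\|^2)/(2b^2)}\big(\mathbf I-b^{-2}\bar w\bar w^\top\big)X.$$
On $\mathcal E$ we therefore have $\|G(\bar w)\|\ge\frac12(1-b^{-2})\lambda\sqrt\vartheta$.

Assume also that
$$k^4\lambda\le c_1\sqrt\vartheta,\tag{12}$$
where $c_1>0$ is sufficiently small in terms of $r$. We claim that on $\mathcal E$,
$$\|\nabla f_\xi(\hat w)\|+\|\nabla f_{\xi'}(\hat w)\|\ge\tfrac12\|G(\bar w)\|.\tag{13}$$
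This is clear if $\|\nabla f_\xi(\hat w)\|\ge\|G(\bar w)\|$. Otherwise, strong convexity and (10) give
$$\|\hat w-\bar w\|\le4\big(\|G(\bar w)\|+\|\nabla f_\xi(\bar w)\|\big)\le12C_2k^{3/2}\lambda\le\tfrac1{2k}.$$
By (10) and (12),
$$\|G(\hat w)-G(\bar w)\|\le24C_2^2k^4\lambda^2\le\tfrac12\|G(\bar w)\|,$$
and (13) follows.

Square (13) and use that $\xi\mapsto\xi'$ preserves the measure. This gives
$$\mathbb E\big[\mathbf 1_{\{\xi\text{ good}\}}\|\nabla f_\xi(\hat w)\|^2\big]\ge c_2\lambda^2\vartheta,$$
with $c_2>0$ depending only on $r$. Averaging over the seed, we conclude that whenever (11) and (12) hold, some instance in $\mathcal F$ has
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c_2\lambda^2\vartheta.\tag{14}$$

**Step 5: proof of (b).** Let $k$ be the largest integer with $c_2\lambda_k^2/2>\epsilon$, and take $\lambda=\lambda_k$. For small $\epsilon$ we have $k=\Theta(\log(1/\epsilon))$. By maximality, $b^{2k}\ge c/(\epsilon k^5)$.

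For $d\ge k^2$ we have $\vartheta\ge\frac12$. Since $k^4\lambda_k\to0$, condition (12) holds for small $\epsilon$.

A mask of size at most $pd$ contains at most a fraction $p^k$ of all $k$-sets. If $nKp^k\le\frac12$, then (11) holds, and (14) shows that the protocol does not attain $\epsilon$. Therefore
$$nK>\tfrac12p^{-k}=\tfrac12\big(b^{2k}\big)^{\theta}\ge c\big(\epsilon\log^5(1/\epsilon)\big)^{-\theta}.$$
Finally, $\theta>1$ is equivalent to $1+2r^2<1/p$, that is, to $r<r_c(p)$.

**Step 6: proof of (c).** Take $k=d$. Since $p<1$, no mask contains $[d]$, so (11) holds for any number of rounds.

Here $\vartheta=d!/d^d\ge e^{-d}$. For $C_3$ large in terms of $r$, the choice $\lambda=e^{-C_3d}$ satisfies both $\lambda\le\lambda_d$ and (12). The right side of (14) then exceeds $e^{-Cd}$ for a suitable $C$. ∎
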